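# Drift Can Be Amplified by √d in Linear Bandits with a Fixed Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Li and Tewari gave a dynamic regret bound for linear and kernel bandits that is free of the factor $\sqrt d$ by which least squares amplifies drift. Their bound uses the complexity measure $\gamma_T\log N$. We ask whether this can be lowered to the true stationary complexity $\Gamma$ of the action set. For the bound in terms of the number of changes, it always can. For the bound in terms of the total variation, it cannot.

We construct a fixed action set in $\mathbb R^d$ on which a total variation of $d^{-1/2+\alpha}$, for any fixed $\alpha>0$, raises the minimax regret by a power of $d$. The drift is oblivious and affects only actions that are far from optimal. At the optimal stationary rate, every algorithm therefore amplifies drift by nearly $\sqrt d$. In a general bound $\sqrt{\Gamma T}+\Gamma^aV_T^{1/3}T^{2/3}$, the best exponent $a$ lies between $5/12$ and $1/2$, which rules out the familiar $1/3$.

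## 1 Introduction

In a non-stationary bandit problem the reward function varies over time. The variation is usually limited by the number $L_T$ of stationary pieces or by the total variation $V_T$ in the supremum norm. The usual rule for the second budget is that a window of $t$ rounds with variation $v$ costs the stationary regret plus $O(vt)$. Optimizing the window gives the rate $V_T^{1/3}T^{2/3}$ [2, 3].

Zhao et al. [4] found that the analyses of least squares do not support this rule. Their corrected estimate multiplies the drift by a factor of at least $\sqrt d$. Hong, Li and Tewari [1] removed the factor by using inverse propensity scores. With $N$ actions and information gain $\gamma_T$, their algorithm ADA-OPKB needs neither budget and has regret

$$
\widetilde O\Big(\min\big\{\sqrt{CL_TT},\ (CV_T)^{1/3}T^{2/3}+\sqrt{CT}\big\}\Big),\qquad C=\gamma_T\log N. \tag{1}
$$

Since $(CV_T)^{1/3}T^{2/3}\le\sqrt{CT}+V_TT$, the drift enters (1) with a dimension-free coefficient. This suggests that amplification is a defect of one estimator.

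The bound (1) is nearly optimal on the hardest action sets. On a particular large action set, however, the stationary regret can be polynomially smaller than $\sqrt{CT}$. It is natural to try to improve (1) by replacing $C$ with the constant $\Gamma$ for which the stationary minimax regret is $\sqrt{\Gamma T}$. Our results on this question are as follows.

- We construct an action set on which every learner has regret polynomially larger than $\sqrt{\Gamma T}+d^{1/2-\alpha}V_TT$. So the second half of (1) fails with $C=\Gamma$, even when $V_T$ is known.
- The proof introduces a new reason for drift to be harmful. The drift never moves the optimum. It invalidates a calibration that a stationary learner performs once and reuses many times.
- We show that the first half of (1) holds with $C=\Gamma$ on every action set, and that the second holds if $\Gamma^{1/3}$ is raised to $\Gamma^{1/2}$. This is a short consequence of the reduction of Wei and Luo [5].

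### 1.1 Related Work

**Lower bounds under a variation budget.** Such bounds are known for multi-armed bandits [2], linear bandits [3, 8] and kernel bandits [6, 7]. They concatenate independent stationary instances and pay for each new instance out of the budget, and their rates agree with the window rule above. Maynard-Zhang et al. [11] give an arm-set-dependent lower bound for non-stationary best-arm identification. Amplification by $\sqrt d$ is known to be unavoidable for *misspecified* linear bandits [12], where the hard reward functions are not linear. Ours are exactly linear in every round.

**Stationary complexity of a given action set.** Ma and Scarlett [9] prove a general $\widetilde\Omega(\sqrt{\gamma_TT})$ lower bound. Hence the room for improving $C$ lies in the factor $\log N$. Maiti, Xu and Jamieson [10] construct a set on which adaptive sampling beats every fixed design by a polynomial factor, using the fact that a norm is cheaper to estimate than a vector. Theirs is the closest earlier construction, and we use the same fact.

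**Techniques.** Our norm estimator is precision sampling in its max-stable form [13, 14]. We also use pointer chasing [15] and moment-matching priors [16].

## 2 Problem Statement

The action set $\mathcal X\subset\mathbb R^d$ is finite, fixed and contained in the unit ball. Before play begins, nature chooses $\vartheta_1,\dots,\vartheta_T$ in the unit ball, which define $r_t(x)=\langle x,\vartheta_t\rangle$. In round $t$ the learner plays $x_t$ and observes $y_t=r_t(x_t)+\eta_t$, where the $\eta_t$ are independent standard Gaussians. The dynamic regret and the two budgets are

$$
\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{x}r_t(x)-r_t(x_t)\Big),\qquad
V_T=\sum_{t<T}\|r_{t+1}-r_t\|_\infty,\qquad
L_T=1+\sum_{t<T}\mathbb I\{r_{t+1}\ne r_t\}.
$$

This is the model of [1] with the linear kernel. To make the noise bounded, one can condition on $|\eta_t|\le10\sqrt{\log T}$. This changes all probabilities by less than $T^{-40}$ and affects none of our results.

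### 2.1 Preliminaries and Notations

**Stationary complexity.** Let $\mathcal R_t$ be the minimax expected regret on $\mathcal X$ over $t$ rounds when the parameter does not change. Define

$$
\Gamma=\max\Big\{1,\ \max_{t\le T}\mathcal R_t^2/t\Big\}.
$$

By [1], $\Gamma=\widetilde O(\gamma_T\log N)$.

**Other notations.** The notation $\widetilde O$ hides powers of $\log T$, and TV is total variation distance. A *measurement of precision $\tau$* is an observation with centered Gaussian error of variance at most $1/\tau$.

## 3 Main Result

**Theorem 3.1.** *Fix $\alpha\in(0,1/2]$ and let $c=\alpha/10^6$. For infinitely many $d$ there are an action set $\mathcal X\subset\mathbb R^d$, a horizon $T$ and a budget $V\le d^{-1/2+\alpha}$, with $\Gamma\le d^2$, such that the following holds. For every learner there is a reward sequence with $V_T\le V$ on which*

$$
\mathbb E\,\mathrm{Reg}_T\ \ge\ d^{c}\Big(\sqrt{\Gamma T}+d^{1/2-\alpha}\,VT\Big)
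\qquad\text{and}\qquad
\mathbb E\,\mathrm{Reg}_T\ \ge\ d^{-\alpha}T .
$$

*The learner may know $V$ and the times of all changes. The best action never changes, and every action whose reward changes is at least $1/5$ below the optimum in every round.*

**Corollary 3.2.** *For $a<5/12$, the bound $\widetilde O(\sqrt{\Gamma T}+\Gamma^aV_T^{1/3}T^{2/3})$ is not attainable on all action sets, even up to a factor $d^{o(1)}$.*

*Proof.* We may assume $a\ge1/3$. Take $\alpha=5/2-6a$, so that $\Gamma^{3a-1}\le d^{1/2-\alpha}$. Then

$$
\Gamma^aV^{1/3}T^{2/3}=(\sqrt{\Gamma T})^{2/3}(\Gamma^{3a-1}VT)^{1/3}\le\sqrt{\Gamma T}+d^{1/2-\alpha}VT.\qquad\blacksquare
$$

The next result, proved in Appendix D, shows what remains possible.

**Proposition 3.3.** *On every action set there is a learner that knows neither budget and, with high probability, has*

$$
\mathrm{Reg}_T=\widetilde O\Big(\min\big\{\sqrt{\Gamma L_TT},\ \Gamma^{1/2}V_T^{1/3}T^{2/3}+\sqrt{\Gamma T}\big\}\Big).
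$$

**Table 1.** Coefficients attainable on all action sets, up to logarithms.

| Stationary term | Coefficient of $\sqrt{L_TT}$ | Coefficient of $V_T^{1/3}T^{2/3}$ | Source |
|---|---|---|---|
| $\sqrt{CT}$, $C=\gamma_T\log N$ | $C^{1/2}$ | $C^{1/3}$ | [1] |
| $\sqrt{\Gamma T}$ | $\Gamma^{1/2}$ | $\Gamma^{1/2}$ | Proposition 3.3 |
| $\sqrt{\Gamma T}$ | | not $\Gamma^{a}$ for any $a<5/12$ | Corollary 3.2 |

**Relation to Previous Work.** To our knowledge, Theorem 3.1 is the first lower bound in which oblivious drift on a fixed action set costs polynomially more than the stationary minimax regret plus $V_TT$. It does not conflict with (1), because $\gamma_T\log N$ is polynomially larger than $\Gamma$ on our set. It shows that some of this slack is needed to tolerate drift.

The reduction in [5] assumes that its base algorithm tolerates small drift, with a problem-dependent amplification factor. By Theorem 3.1, on some action sets every base algorithm with near-optimal stationary regret needs a factor of nearly $\sqrt d$. Hong, Li and Tewari also propose counting only the changes of the best arm. Our instances have none, so that measure cannot be combined with $\Gamma$ either.

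## 4 Construction and Analyses

The best action is determined by long chains of pointers. A pointer can be read cheaply, but the reading contains an unknown additive *mask*. Other actions measure all masks at once, and measuring one mask is no cheaper than measuring all of them. A stationary learner measures the masks once. If they drift, the learner must measure them again as it moves along a chain.

The main difficulty is that the stationary learner must succeed for *every* parameter, including those that encode no chain. We handle this by storing each bit as the division of a vector's norm between two halves. Actions that collect the whole norm of a vector are then about as good as any path that disobeys a pointer.

### 4.1 The Action Set

Let $s$ be a large power of two. All limits are as $s\to\infty$ with $\alpha$ fixed. Set

$$
J=2s^3,\quad w=s^{16},\quad Q=s^{34},\quad m=s^{120},\quad \Lambda=s^{300},\quad D=\Lambda m,\quad k=D^{\lceil100/\alpha\rceil},
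$$

$$
\ell=\log_2\Lambda,\quad q=4\ell J,\quad n=wq,\quad \Delta=\frac1{5q},\quad \epsilon=D^{-12},\quad U=k^2D^7,\quad T=\frac{sU}{\epsilon}.
$$

Thus $q=\widetilde O(s^3)$, $n=\widetilde O(s^{19})$ and $\log T=O(\log s)$. We have not optimized the exponents.

**The decision tree.** Arrange $n$ bits in $J$ layers of $w$ nodes, with $4\ell$ bits per node. The *value* of a node is the integer in $\{0,\dots,\Lambda-1\}$ whose binary digits are the parities of the node's $\ell$ quadruples of bits.

The tree reads all bits of node $v_1=0$ in the first layer. After reading $v_i$, it reads the node $v_{i+1}$ of the next layer whose index is the value of $v_i$ modulo $w$. A leaf $\lambda$ is a set of $q$ pairs $(c,b)$, each meaning that bit $c$ was read and equals $b$. Its *label* $h(\lambda)$ is the value of $v_J$. Any two leaves disagree on some bit that both read.

**The parameter.** There are $k$ *copies*, divided into *groups* of $D^2$ copies. A *cell* $e=(j,c)$ consists of a copy $j$ and a bit position $c$. The parameter is $\vartheta=(\theta_0,\theta,\zeta)$, where $\theta_0$ is a scalar and each cell has

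- a vector $\theta_e\in\mathbb R^{2D}$, divided into halves $\theta_{e,0},\theta_{e,1}$, with each half divided into blocks $\theta_{e,b,h}\in\mathbb R^m$ indexed by the labels $h$;
- a mask $\zeta_e\in\mathbb R^D$.

So $d=1+3Dkn$, and $k\le d\le D^2k$. We use the Euclidean norm

$$
\|\vartheta\|^2=4\theta_0^2+\frac{\|\theta\|_2^2}{10kn}+\frac{\|\zeta\|_2^2}{knD^4}, \tag{2}
$$

and describe each action by its reward, which is a linear form in $\vartheta$.

**Main actions.** An *option* for copy $j$ is one of the following linear forms.

- A *ball option* is $\langle u,\theta_e\rangle$, where $e$ is any cell in the group of $j$.
- A *leaf option* is $\frac{1+\Delta}{q}\sum_{(c,b)\in\lambda}\langle u_c,\theta_{(j,c),b,h(\lambda)}\rangle$, where $\lambda$ is any leaf.

The vectors $u$ and $u_c$ range over fixed finite $1/T$-nets of the unit spheres. A *main action* chooses one option for every copy and has reward

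$$
\theta_0+\frac{\epsilon}{\Delta k}\sum_{j=1}^k(\text{option for copy }j).
$$

**Probes.** Fix orthogonal vectors $g_1,\dots,g_{2D}\in\{\pm1\}^{2D}$ and orthogonal vectors $f_1,\dots,f_D\in\{\pm1\}^D$. The $f_i$ are indexed by the coordinates of half 1. We require the following property:

> (I) On every block, any two distinct vectors from these families that are defined on that block have inner product at most $s^{-40}m$ in absolute value.

Let $H$ be a $\pm1$ matrix with $K\le2kn$ rows and with orthogonal columns indexed by the cells. The remaining actions are called *probes*:

| Probe | Reward |
|---|---|
| norm probe $(e,i)$ | $\sqrt{kQ/U}\,\langle g_i,\theta_e\rangle$ |
| coordinate probe $(e,b,h,i)$ | $\sqrt{kQm^2/U}\;(\theta_{e,b,h})_i$ |
| masked probe $(e,i)$ | $\sqrt{kq/U}\,\big(\langle f_i,\theta_{e,1}\rangle+\zeta_{e,i}\big)$ |
| calibrator $(a,i)$ | $U^{-1/2}\sum_eH_{a,e}\,\zeta_{e,i}$ |

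Appendix A shows that (I) can be met and that every action has dual norm at most one under (2). After rescaling the coordinates, this is an instance of the model in Section 2.

### 4.2 An Algorithm for the Stationary Case

**Algorithm 1** (input: an accuracy $\sigma$)

1. With norm probes, estimate every $\|\theta_e\|_2$ to within $\Delta\sigma$. Call the estimate $\widehat G_e$. In each group, select the cell with the largest estimate.
2. With calibrators, measure the masks once. Then walk down the tree in each copy. At cell $e$, use masked probes to obtain an estimate $\widehat F_e$ of $F_e=\|\theta_{e,1}\|_2$ with error at most $0.01F_e+\sigma$. Take branch 1 if $\widehat F_e\ge0.7\widehat G_e$, and branch 0 otherwise.
3. With coordinate probes, estimate the selected cells and the blocks of the leaves reached, each to Euclidean error $\Delta\sigma$. For each copy, take the apparently better of the resulting ball option and leaf option.
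4. Sample this main action and every probe $\widetilde O((\epsilon\sigma)^{-2})$ times. Return the action with the best average.

**Lemma 4.1.** *Let the parameter be constant and let $1/s\le\sigma\le1/\epsilon$. With probability at least $1-1/T$, Algorithm 1 uses $\widetilde O(U/\sigma^2)$ rounds and returns an $O(\epsilon\sigma)$-optimal action. Consequently,*

$$
\sqrt{\Gamma T}=\widetilde O(s^{-1/3}\epsilon T).
$$

The proof is in Appendix B.

### 4.3 The Drifting Instances

Set $\theta_0=1/4$. Independently for each copy $j$, draw $n$ uniform bits $(p_c)$, and let $h_j$ be the label of the leaf they lead to. For every $c$, draw the block $\theta_{(j,c),p_c,h_j}$ from $\mathcal N(0,I_m/m)$. All other blocks are zero. None of these variables changes over time.

Divide time into $s^3/\epsilon$ *epochs* of $U/s^2$ rounds. For every dyadic interval $I$ of epochs, draw an array $\zeta^I$ with independent $\mathcal N(0,D^2)$ entries. The mask during an epoch is the sum of $\zeta^I$ over the dyadic intervals that contain it.

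**Lemma 4.2.** *There is an event $\mathcal G$ of probability $1-o(1)$ on which:*

1. *$\|\vartheta_t\|\le1$ for all $t$, and $V_T\le V:=D^{13}k^{-1/2}$;*
2. *every probe is at least $1/5$ below the optimum in every round;*
3. *a main action is at least $\epsilon\phi/2$ below the optimum, where $\phi$ is the fraction of copies $j$ for which it does not use a leaf with label $h_j$.*

The proof is in Appendix A. The next lemma is the core of the lower bound.

**Lemma 4.3.** *Fix a copy $j$. Suppose a learner always pulls at most $sU$ probes in its $T$ rounds, of which at most $s^2U/k$ are norm, coordinate or masked probes of copy $j$. Then it guesses $h_j$ with probability $o(1)$.*

We outline the argument here. Appendix C gives the full proof.

**Step 1: Main actions and coordinate probes.** A main action gives copy $j$ too little weight to reveal anything about it. Coordinate probes return pure noise unless they are aimed at the right label.

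**Step 2: Norm probes.** By (I), the inner products seen through norm probes and masked probes are indistinguishable from independent Gaussians. Norm probes therefore do not reveal which block is nonzero.

**Step 3: One pointer per stage.** Divide play into at most $J$ stages, each with fewer than $2U/s^2$ calibrator pulls. The masks contain fresh randomness at the start of a stage. During that stage, a newly reached node can be learned only through the few calibrator pulls, and these say almost nothing about parities of four bits. So the learner cannot locate the following node, and the stages run out before it learns the label.

### 4.4 Proof of Theorem 3.1

Suppose a learner has expected regret at most $\epsilon T/100=sU/100$ on every instance in $\mathcal G$. Choose a copy $j$ and a round uniformly at random. Use the label played for that copy in that round, if there is one, as a guess of $h_j$. On each instance in $\mathcal G$, Lemma 4.2 gives the following.

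- The guess is missing or wrong with probability at most $1/50$.
- The expected number of probes is at most $sU/20$, so it exceeds $sU$ with probability at most $1/20$.
- If at most $sU$ probes are pulled, at most $k/s$ copies receive more than $s^2U/k$ of them.

Hence, for some fixed $j$, with probability at least $1/2$ under the prior of Section 4.3, both limits are respected and the guess is right. Halting the learner before it exceeds either limit contradicts Lemma 4.3.

So every learner has expected regret greater than $\epsilon T/100$ on some instance in $\mathcal G$. Since $d^\alpha\ge D^{100}$ and $d\le D^2k$, we have

$$
V\le d^{-1/2+\alpha},\qquad \epsilon/100\ge d^{-\alpha},\qquad d^{1/2-\alpha}V\le D^{-86}\le\epsilon/s .
$$

Together with Lemma 4.1, this shows that for large $s$,

$$
\epsilon T/100\ge s^{1/4}\big(\sqrt{\Gamma T}+d^{1/2-\alpha}VT\big).
$$

Finally, $d\le D^{103/\alpha}=s^{43260/\alpha}$ gives $s^{1/4}\ge d^c$, and Lemma 4.1 gives $\Gamma\le\epsilon^2T\le k^2\le d^2$. Only the rewards of probes change, which proves the last sentence of the theorem. $\blacksquare$

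## 5 Conclusion

The two halves of (1) have different limits. The bound in terms of changes can always be sharpened to the stationary complexity of the action set. The bound in terms of variation cannot, because near-optimal stationary learning may depend on reusing measurements that a very small drift makes obsolete.

Two quantitative questions remain open. We have not closed the gap between the exponents $5/12$ and $1/2$. Also, although the amplification in Theorem 3.1 is nearly $\sqrt d$, the exponent $c$ in the ratio of drifting to stationary regret is very small, and we do not know its best value.

## Appendix A Properties of the Construction

### A.1 Existence of the sign vectors

Let the $g_i$ be the rows of a Hadamard matrix of order $2D$ with randomly permuted columns. Independently, let the $f_i$ be the rows of a Hadamard matrix of order $D$ with randomly permuted and randomly signed columns.

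On a fixed block, the inner product of two rows of the same matrix is a sum of $m$ draws without replacement from a balanced set of signs. For rows of different matrices, it is a sum of $m$ independent signs. In both cases, Hoeffding's inequality bounds the probability that its absolute value exceeds $s^{-40}m$ by $2\exp(-s^{40}/2)$. A union bound proves that (I) can be met.

For $H$, take $kn$ columns of a Hadamard matrix whose order is the least power of two that is at least $kn$.

### A.2 Norms of the actions

Under (2), the squared dual norm of a linear form in $(\theta,\zeta)$ is at most $knD^4$ times the sum of its squared coefficients.

For a probe, this sum is at most $kD^2/U$. Its squared dual norm is therefore at most $n/D\le1$.

An option has a coefficient vector of length at most 2, and different groups use disjoint coordinates. So a main action has squared dual norm at most

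$$
\frac14+knD^4\Big(\frac{\epsilon}{\Delta k}\Big)^2\cdot\frac{k}{D^2}\,(2D^2)^2=\frac14+o(1).
$$

### A.3 Proof of Lemma 4.2

Let $\mathcal G$ be the event that, for all indices and all epochs,

$$
\big|\|\theta_e\|_2-1\big|\le\Delta^2,\qquad |\zeta_{e,i}|\le sD,\qquad \Big|\sum_eH_{a,e}\zeta_{e,i}\Big|\le sD\sqrt{kn}.
$$

Each mask entry has variance $O(D^2\log s)$, and there are polynomially many conditions in $s$. Gaussian concentration gives $\mathbb P(\mathcal G)=1-o(1)$.

On $\mathcal G$, the three terms of (2) are at most $1/4$, $1/5$ and $s^2/D$. Every probe has reward at most $D^2\sqrt{k/U}\le k^{-1/2}$ in absolute value. Only probes change, and only between epochs, so $V_T\le2k^{-1/2}s^3/\epsilon\le V$. This proves part 1.

For each copy, the leaf determined by its bits gives an option worth at least $(1+\Delta)(1-2\Delta^2)$. Hence the optimum exceeds $1/4$, which proves part 2.

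A ball option is worth at most $1+\Delta^2$, and a leaf with the wrong label is worth zero. Either loses at least $\Delta/2$ against the best option for that copy. Summing over the copies proves part 3. $\blacksquare$

## Appendix B Analysis of Algorithm 1

### B.1 Estimating a norm

**Lemma B.1.** *Let $a\in\mathbb R^M$ with $M\le T$, and put $G=(\frac1M\sum_ia_i^2)^{1/2}$. Let $1/T\le\rho\le1/2$ and $\sigma>0$. There is a random schedule of measurements of the entries of $a$, drawn independently of $a$, with $\widetilde O(M/\rho^2)$ measurements and total precision $\widetilde O((\rho\sigma)^{-2})$. From it one can compute $\widehat G\ge0$ such that $|\widehat G-G|\le\rho G+\sigma$ with probability at least $1-T^{-3}$.*

*Proof.* In one *trial*, draw independent standard exponentials $E_1,\dots,E_M$. A minimum of independent exponentials is exponential, so

$$
S=\max_i\frac{|a_i|}{\sqrt{ME_i}}
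$$

has the law of $G/\sqrt E$, where $E$ is standard exponential. A *run* consists of $R=O(\rho^{-2})$ trials. With probability at least $0.95$, the median of its values of $S$, multiplied by $\sqrt{\ln2}$, is within $\rho G$ of $G$.

In each trial, measure $a_i$ with precision $\beta/(\sigma^2ME_i)$, where $\beta=O(\log(2MR))$. With probability at least $0.95$, using the measurements in place of $a$ changes every $S$ in the run by at most $\sigma$.

With probability at least $0.95$, all exponentials in the run exceed $x=1/(20MR)$. Also $\mathbb E[E^{-1}\mathbb I\{E\ge x\}]\le1+\ln(1/x)$. By Markov's inequality, the total precision of the run is at most $20R\beta(1+\ln(1/x))/\sigma^2$ with probability at least $0.9$. A run that would exceed this cap is skipped and reports zero.

Each run succeeds with probability at least $0.8$. Take the median of $O(\log T)$ independent runs. $\blacksquare$

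### B.2 Proof of Lemma 4.1

Put $\sigma'=\Delta\sigma$. If a probe has reward $\sqrt{W/U}$ times a linear form, then $\lceil U\tau/W\rceil$ pulls measure that form with precision $\tau$. The rounding in steps 1–3 adds $\widetilde O(kD^2)$ pulls in all. Since $kD^2\le U\epsilon^2\le U/\sigma^2$, we ignore it below.

**Cost of step 1.** By orthogonality, the root mean square of the numbers $\langle g_i,\theta_e\rangle$ is $G_e=\|\theta_e\|_2$. Apply Lemma B.1 with relative error $1/2$ and additive error $\sigma'$, and call the result $G'_e$. Apply it again with relative error $\sigma'/(4(G'_e+\sigma'))$ and additive error $\sigma'/2$. This estimates $G_e$ to within $\sigma'$, using precision $\widetilde O((G_e^2+\sigma'^2)/\sigma'^4)$.

By (2), $\sum_eG_e^2\le10kn$. Since $\sigma\ge1/s$, the total precision is

$$
\widetilde O\big(kns^2/(\Delta^4\sigma^2)\big)\le\widetilde O(kQ/\sigma^2).
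$$

This takes $\widetilde O(U/\sigma^2)$ pulls.

**Cost of step 2.** Draw one schedule from Lemma B.1, with $M=D$, relative error $0.01$ and additive error $\sigma$. It is shared by all cells. Suppose it asks for index $i$ at precision $\tau$. Pull each of the $K$ calibrators $(a,i)$ a total of $2U\tau/K$ times, and let $\bar y_a$ be the average. Then

$$
\frac{\sqrt U}{K}\sum_aH_{a,e}\,\bar y_a
$$

measures $\zeta_{e,i}$ with precision $2\tau$, *for all cells $e$ at once*. The whole schedule takes $\widetilde O(U/\sigma^2)$ calibrator pulls.

When a walk reaches cell $e$, measure $\langle f_i,\theta_{e,1}\rangle+\zeta_{e,i}$ with precision $2\tau$ and subtract the mask estimate. This is the measurement required to estimate $F_e$. For the analysis, imagine that these measurements are generated for all cells in advance. A union bound then covers the cells that are chosen adaptively. Only $kq$ cells are visited, so the masked probes take $\widetilde O(U/\sigma^2)$ pulls.

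**Cost of steps 3 and 4.** Estimating a vector in $\mathbb R^M$ to error $\sigma'$, one coordinate at a time, needs precision $\widetilde O(M^2/\sigma'^2)$. There are $kq$ blocks of dimension $m$ and $k/D^2$ cells of dimension $2D$. The total precision is $\widetilde O(kqm^2/\sigma'^2)\le\widetilde O(kQm^2/\sigma^2)$, which takes $\widetilde O(U/\sigma^2)$ pulls. There are at most $kD^2$ probes, so step 4 takes $\widetilde O(kD^{26}/\sigma^2)\le\widetilde O(U/\sigma^2)$ pulls.

**Correctness.** All estimates are accurate with probability at least $1-1/T$. On this event, we claim that at each visited cell the half that is *not* chosen has norm at most $0.8G_e+100\sigma$.

This is immediate if $G_e\le100\sigma$. Otherwise $|\widehat F_e-F_e|\le0.02G_e$ and $|\widehat G_e-G_e|\le0.01G_e$. If branch 0 is taken, then $F_e\le0.8G_e$. If branch 1 is taken, then $F_e\ge0.6G_e$, so $\|\theta_{e,0}\|_2\le0.8G_e$. This proves the claim.

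Fix a copy, and let $G$ be the largest cell norm in its group. Every leaf other than the one reached uses a rejected half at some visited cell. Its options are therefore worth at most

$$
(1+\Delta)\Big(G-\frac{0.2G}{q}+\frac{100\sigma}{q}\Big)\le G+1000\Delta\sigma .
$$

The selected cell has norm at least $G-2\sigma'$. Using an estimated direction loses at most $2\sigma'$ per vector, and the loss from the nets is negligible. So the chosen option is within $O(\Delta\sigma)$ of the best option for the copy. The main action is then within $O(\epsilon\sigma)$ of the best main action, and step 4 returns an $O(\epsilon\sigma)$-optimal action.

**Regret.** For a horizon $t\le T$, take $\sigma=(U/(\epsilon t))^{1/3}\ge s^{-1/3}$. If $\sigma\le1/\epsilon$, run Algorithm 1 and then play its output. If $\sigma>1/\epsilon$, any learner has regret at most $2t\le2\epsilon\sigma t$. In both cases,

$$
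\mathcal R_t=\widetilde O\big(U/\sigma^2+\epsilon\sigma t\big)=\widetilde O\big(s^{-1/3}\epsilon T(t/T)^{2/3}\big)\le\widetilde O\big(s^{-1/3}\epsilon\sqrt{tT}\big).
$$

Since $s^{-2/3}\epsilon^2T\ge1$, the bound on $\Gamma$ follows. $\blacksquare$

## Appendix C Analysis of the Drifting Instances

### C.1 Three lemmas on adaptive Gaussian experiments

In these lemmas we condition on the learner's internal randomness. The *transcript* is the sequence of actions and observations.

**Lemma C.1.** *Two experiments share a learner and a hidden variable. Given the hidden variable and the past, the observation in round $t$ is $\mathcal N(\mu_t,1)$ in one and $\mathcal N(\mu'_t,1)$ in the other. For every $\tau>0$, the joint laws of the hidden variable and the transcript satisfy*

$$
\mathrm{TV}\le\mathbb P\Big(\sum_t(\mu_t-\mu'_t)^2>\tau\Big)+\sqrt\tau,
$$

*where the probability may be computed in either experiment.*

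*Proof.* Stop both experiments just before the sum would exceed $\tau$. The stopped laws have relative entropy at most $\tau/2$. By Pinsker's inequality, they can be coupled to agree except with probability $\sqrt\tau$. If they agree and no stop occurs, the full transcripts agree. $\blacksquare$

**Lemma C.2.** *Let $X\in\mathbb R^M$ be centered Gaussian with unit variances and correlations $|\rho_{ij}|\le\rho$ for $i\ne j$. In round $t$ a learner chooses $i_t$ and $\delta_t$ and observes $y_t=\delta_tX_{i_t}+\eta_t$. Suppose that $\sum_t\delta_t^2\le W$ always and that $\rho W\le1$. Then the relative entropy of the transcript with respect to its law under $X\sim\mathcal N(0,I)$ is $O(\rho^2W^2\log(2M))$.*

*Proof.* Fix a round $t$ and an index $i$. With all sums over $u<t$, put

$$
W_0=\sum_{i_u=i}\delta_u^2,\quad Y=\sum_{i_u=i}\delta_uy_u,\quad W_1=\sum_{i_u\ne i}\delta_u^2\rho_{ii_u}^2,\quad Z_{i,t}=\sum_{i_u\ne i}\delta_u\rho_{ii_u}\eta_u .
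$$

Under the independent law, the posterior of $X_i$ is Gaussian with variance $v_0=1/(1+W_0)$ and mean $m_0=v_0Y$.

Under the true law, condition also on $X^\perp=(X_j-\rho_{ij}X_i)_j$, which is independent of $X_i$ under the prior. The posterior of $X_i$ is then Gaussian with variance $v_1=1/(1+W_0+W_1)$ and mean $m_1=v_1(Y+Z_{i,t}+W_1X_i)$. Here $Z_{i,t}+W_1X_i$ is determined by the past and $X^\perp$. Rearranging gives

$$
m_1-m_0=v_0\big(Z_{i,t}+W_1(X_i-m_1)\big).
$$

Taking conditional expectations shows that $m_1-m_0=v_0\,\mathbb E[Z_{i,t}\mid\text{past},X^\perp]$. Also $0\le v_0-v_1\le W_1\le\rho^2W$.

For two Gaussians with variances at least one, the relative entropy is at most half the sum of the squared differences of their means and of their variances. Apply this to the two predictive laws of $y_t$, with $i=i_t$. By the chain rule, and by convexity to remove the conditioning on $X^\perp$, the total relative entropy is at most

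$$
\tfrac12\,\mathbb E\sum_t\big(\delta_t^2Z_{i_t,t}^2+\delta_t^4\rho^4W^2\big)\le\tfrac W2\,\mathbb E\max_{i,t}Z_{i,t}^2+\tfrac12\rho^4W^4 .
$$

For fixed $i$, the process $Z_{i,t}$ is a martingale with conditionally Gaussian increments of total variance at most $\rho^2W$. The exponential maximal inequality and a union bound give $\mathbb E\max_{i,t}Z_{i,t}^2=O(\rho^2W\log(2M))$. $\blacksquare$

**Lemma C.3.** *Let the observation in round $t$ be $\mathcal N(\mu_t(b),1)$, where $\mu_t$ is a linear function of a hidden bit string $b$ with coefficients determined by the past. Suppose that $\sum_t\mu_t(b)^2\le\tau\le1/4$ for all $b$ and all transcripts. If two priors on $b$ have the same moments up to degree three, their transcript laws satisfy $\mathrm{TV}\le4\tau^2$.*

*Proof.* Call the priors $\pi$ and $\pi'$, and let $\mathbb E_0$ refer to pure-noise observations. For complex $z$, define

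$$
F(z)=(\mathbb E_{b\sim\pi}-\mathbb E_{b\sim\pi'})\exp\Big(z\sum_t\mu_t(b)y_t-\frac{z^2}2\sum_t\mu_t(b)^2\Big).
$$

Then $\mathrm{TV}=\frac12\mathbb E_0|F(1)|$. The coefficient of $z^i$ in the exponential is a polynomial of degree $i$ in $b$, so $F(z)/z^4$ is entire.

The modulus of the exponential is at most $e^{|z|^2\tau/2}$ times a likelihood ratio. Hence $\mathbb E_0|F(z)|\le2e^{|z|^2\tau/2}$. Cauchy's formula for $F(z)/z^4$ on the circle of radius $R=\tau^{-1/2}\ge2$ gives

$$
\mathbb E_0|F(1)|\le\frac{R}{R-1}\,R^{-4}\cdot2e^{1/2}\le8\tau^2.\qquad\blacksquare
$$

### C.2 Proof of Lemma 4.3

Reveal to the learner all variables of the other copies, including their masks at all times. Write $h=h_j$, and index the cells of copy $j$ by $c$.

From the transcript, form a list $\mathcal L$ of labels. It contains the learner's guess and every label whose blocks in copy $j$ receive more than $s^{-275}U/k$ coordinate probes. Then $|\mathcal L|\le s^{277}+1$. It suffices to show that $\mathbb P(h\in\mathcal L)=o(1)$.

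**Step 1.** Define Model 1 by deleting the contribution of copy $j$'s vectors $\theta_c$ from main actions and coordinate probes.

With probability $1-o(1)$, all these vectors have norm at most 2. They occur in at most $D^2$ options, so they contribute at most $4\epsilon D^2/(\Delta k)$ to a main action. Over $T$ rounds, the squares of these contributions sum to at most $16s/(\Delta^2D)\le1/s$. If $h\notin\mathcal L$, the squared means of the coordinate probes sum to at most $4Qm^2s^{-275}=4/s$.

By Lemma C.1 with $\tau=5/s$, it is enough to prove that $\mathbb P(h\in\mathcal L)=o(1)$ in Model 1.

**Step 2.** Condition on the bits and the masks. In Model 1, the vectors $\theta_c$ enter only through $\langle g_i,\theta_c\rangle$ and, when $p_c=1$, through $\langle f_i,\theta_{c,1}\rangle$. These variables are jointly Gaussian with unit variances. By (I), their correlations are at most $s^{-40}$ in absolute value.

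Define Model 2 by making them independent. Lemma C.2 applies with $W=s^2Q=s^{36}$ and shows that the two models are at distance $o(1)$.

In Model 2, the norm probes do not depend on the bits. The masked probe $(c,i)$ has mean

$$
\sqrt{kq/U}\,(p_ca_{c,i}+\zeta_{c,i}),
$$

where the $a_{c,i}$ are independent standard Gaussians, independent of the bits. Reveal the $a_{c,i}$ and the means of the norm probes. Up to an event of probability $o(1)$, we may assume that $|a_{c,i}|\le A:=\log s$ for all $c$ and $i$.

**Step 3.** Divide play into *stages*. A stage ends at the first epoch boundary at which it contains at least $U/s^2$ calibrator pulls. Each stage has fewer than $2U/s^2$ such pulls, and there are at most $s^3+1\le J$ stages. Add empty stages so that there are exactly $J$.

Generate the bits as follows. Draw a uniform table $p^0$ and independent uniform strings $b_1,\dots,b_J\in\{0,1\}^{4\ell}$. The values of these strings determine the path $v_1,\dots,v_J$ and the label $h$. Let $p^u$ be $p^0$ with the nodes $v_1,\dots,v_u$ overwritten by $b_1,\dots,b_u$. Then $p^J$ is uniform and has label $h$.

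In the hybrid experiment $\mathsf H_u$, each stage $u'\le u$ uses the table $p^{u'}$, and later stages use $p^J$. Thus $\mathsf H_0$ is Model 2.

*Claim. In $\mathsf H_u$, the joint law of the value of $b_u$ and the transcript through stage $u$ is within $\widetilde O(s^{-4})$ of the product of its marginals.*

To prove this, condition on $p^0,b_1,\dots,b_{u-1}$ and on the transcript before stage $u$. This fixes $v_u$ and leaves $b_u$ uniform. Partition the remaining epochs into $O(\log s)$ dyadic intervals. The arrays $\zeta^I$ of these intervals have not yet affected any observation. Call their entries at the cells of $v_u$ *fresh*, and condition on all other mask entries.

Replace each fresh entry $\zeta^I_{c,i}$ by $\zeta^I_{c,i}-p^u_ca_{c,i}$. For each $b_u$, this shifts $\widetilde O(D)$ independent $\mathcal N(0,D^2)$ variables by at most $A$ each. It therefore changes the law by $\widetilde O(D^{-1/2})$ in total variation.

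After the replacement, the masked probes in stage $u$ do not depend on $b_u$. The mean of a calibrator is a known quantity plus a linear function of $b_u$ bounded by $4\ell A/\sqrt U$. Over the stage, the squares of these functions sum to at most $32\ell^2A^2/s^2$.

Given its value, any three bits of $b_u$ are independent and uniform. By Lemma C.3, the transcript laws for any two values are within $\widetilde O(s^{-4})$. This proves the claim.

Now compare $\mathsf H_{u-1}$ with $\mathsf H_u$. They differ only in stage $u$, and only at masked probes of the nodes $v_{u+1},\dots,v_J$. Let $Z$ be $kq/U$ times the number of such pulls. The squared differences of the means sum to at most $A^2Z$.

In $\mathsf H_u$, the strings $b_{u+1},\dots,b_J$ are independent of $b_u$ and of the transcript through stage $u$. So, up to the error in the claim, each of $v_{u+1},\dots,v_J$ is uniform in its layer and independent of that transcript. Under this independent law, $\mathbb EZ\le s^2q/w$. Therefore

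$$
\mathbb P_{\mathsf H_u}(Z>s^{-7})\le\widetilde O(s^{-4})+s^9q/w=\widetilde O(s^{-4}).
$$

Lemma C.1 with $\tau=A^2s^{-7}$ gives $\mathrm{TV}(\mathsf H_{u-1},\mathsf H_u)=\widetilde O(s^{-7/2})$. Summing over $u$ gives $\mathrm{TV}(\mathsf H_0,\mathsf H_J)=\widetilde O(s^{-1/2})$.

Finally, $h$ is the value of $b_J$. The claim for $u=J$ shows that

$$
\mathbb P_{\mathsf H_J}(h\in\mathcal L)\le\frac{s^{277}+1}{\Lambda}+\widetilde O(s^{-4})=o(1).\qquad\blacksquare
$$

## Appendix D Proof of Proposition 3.3

We use the following case of Assumption 1 and Theorem 2 of Wei and Luo [5]. Let $V_{[1,t]}$ be the variation in the first $t$ rounds, and let $g,\omega\ge1$. Suppose a base algorithm outputs a number $\tilde f_t$ before each round. Suppose that whenever $\omega V_{[1,t]}\le g/\sqrt t$, with probability at least $1-T^{-2}$,

$$
\tilde f_t\ge\min_{u\le t}\max_xr_u(x)-\omega V_{[1,t]},\qquad \frac1t\sum_{u\le t}(\tilde f_u-y_u)\le\frac g{\sqrt t}+\omega V_{[1,t]}. \tag{3}
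$$

Then their reduction, without knowing the budgets, has with high probability regret

$$
\widetilde O\Big(\min\big\{g\sqrt{L_TT},\ g^{2/3}(\omega V_T)^{1/3}T^{2/3}+g\sqrt T\big\}\Big).
$$

They state this for rewards in $[0,1]$. Clipping at $O(\sqrt{\log T})$ and rescaling changes only logarithmic factors.

**The base algorithm.** Use blocks of lengths $1,2,4,\dots$. In a block of length $M$, take $O(\log T)$ independent instances of a learner whose expected stationary regret over $M$ rounds is at most $2\sqrt{\Gamma M}$, and run them in turn. Let $\beta=O(\sqrt{M\log T})$ be a high-probability bound on all their partial noise sums. After each pass, discard any instance whose total observed reward trails the leader by more than $4\sqrt{\Gamma M}+2\beta$.

**Stationary rewards.** By Markov's inequality and independence, with high probability some instance has regret at most $4\sqrt{\Gamma M}$ over its full $M$ rounds. That instance is never discarded. Every other instance then incurs regret $O(\sqrt{\Gamma M}+\beta)$.

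Write $r^\star=\max_xr_1(x)$. For some $g_0=\widetilde O(\sqrt\Gamma)$ with $g_0\ge1$, it follows that with probability at least $1-T^{-10}$,

$$
\Big|\sum_{u\le t}(r^\star-y_u)\Big|\le g_0\sqrt t\qquad\text{for all }t\le T. \tag{4}
$$

Set $\tilde f_1=1$ and $\tilde f_{t+1}=\min\{1,\ \frac1t\sum_{u\le t}y_u+g_0/\sqrt t\}$. Under (4), we have $r^\star\le\tilde f_{t+1}\le r^\star+2g_0/\sqrt t$. So (3) holds with $g=7g_0$.

**Small drift.** Take $\omega=g$. The condition $\omega V_{[1,t]}\le g/\sqrt t$ then says that $tV_{[1,t]}^2\le1$. Compare the first $t$ rounds with the stationary environment $r_1$. The likelihood ratio has second moment at most $\exp(tV_{[1,t]}^2)\le e$. By Cauchy–Schwarz, (4) fails within these rounds with probability at most $2T^{-5}$.

Hence (3) holds whenever it is required. Substituting $\omega=g=\widetilde O(\sqrt\Gamma)$ into the bound of Wei and Luo proves the proposition. $\blacksquare$
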